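# RATIONAL ESTIMATES AND STABLE DECISION RULES FOR ILL-POSED CONVEX POLYNOMIAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

*Summary.* For feasible convex programs with polynomial data and any number of inputs, the distance to the feasible set and the positive part of the optimal value are, within a factor 1 + ε, piecewise rational functions of the data. No constraint qualification is assumed. If the feasible set mapping is lower semicontinuous on a compact semialgebraic set of inputs, then it has a continuous selection that is one-sidedly analytic along every analytic path. At an input with a nonempty bounded optimal set, one family of decision rules gives the marginal value along all regular analytic paths in all regions of stability. These statements fail for second-order cone constraints.

## 1. INTRODUCTION

We study the *convex polynomial model*

$$(\mathrm P,\theta)\qquad \min_x f^0(x,\theta)\quad\text{s.t.}\quad f^k(x,\theta)\le 0,\quad k\in P=\{1,\dots,m\}.$$

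The $f^i$ are real polynomials in $(x,\theta)\in R^n\times R^p$, and the *input* θ ranges over a semialgebraic set $S\subset R^p$. Throughout the paper, for each $\theta\in S$, the functions $f^i(\cdot,\theta)$ are convex on $R^n$ and the constraints are consistent. Following Zlobec [20], we write

- $F(\theta)$ for the feasible set and $\tilde F(\theta)$ for the optimal set;
- $\tilde f(\theta)\ge-\infty$ for the optimal value;
- $P^=(\theta)$ for the set of constraints that vanish on all of $F(\theta)$, and $P^<(\theta)$ for the others;
- $F^=(\theta)=\{x: f^k(x,\theta)=0,\ k\in P^=(\theta)\}$.

We also use the nonempty convex set

$$F^\circ(\theta)=\{x\in F^=(\theta): f^k(x,\theta)<0,\ k\in P^<(\theta)\},$$

which is dense in $F(\theta)$. The optimal solutions are the first components of the saddle points, over $x\in F^=(\theta)$ and $u\ge0$, of the reduced Lagrangian (see [20])

$$L^<(x,u;\theta)=f^0(x,\theta)+\sum_{k\in P^<(\theta)}u_kf^k(x,\theta).$$

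1.1. **Definition** (see [20]). *A subset of S is a region of stability at θ\* if, as θ → θ\* within it, the sets $\tilde F(\theta)$ are eventually nonempty, stay bounded, and accumulate only at points of $\tilde F(\theta^*)$.*

Under Slater's condition, the marginal value is obtained by differentiating the Lagrangian in θ. Zlobec [20] proved a formula of this kind on a particular region of stability. He also showed that it fails on a larger region, even for a linear model. Extensions were given in [13], and other formulas hold under directional regularity conditions (see e.g. [4], [9]). This leaves the question of how badly a convex model can respond to its input when nothing of the sort is assumed.

For linear models the answer is classical. By Cramer's rule the optimal value is piecewise rational in the data, and so is a suitable solution. This is the basis of the asymptotic theory of linear programs (see e.g. [3], [14]).

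For nonlinear models the general theory gives only semialgebraic functions, which involve fractional powers. Thus, without Slater's condition, the usual error bounds for convex polynomial systems are of Hölder type, with constants that depend on the system (see [10], [19]). Likewise, the semialgebraic version of Michael's theorem [2] gives continuous selections whose slopes may be infinite. Smooth selections for linear inequalities with one parameter are studied in [15].

We will show that, as far as feasibility and increases of cost are concerned, convex polynomial models have only the singularities of linear models. The rational estimates are proved in Section 2, continuous decision rules are constructed in Section 3, and marginal values are treated in Section 4. Since θ may be the vector of *all* coefficients of the program, the estimates are uniform over all feasible convex polynomial programs of a given size and degree. The proofs use compactness and give no explicit bound on the number of pieces.

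## 2. THE RATIONAL ESTIMATES

Besides arithmetic operations, our rules may solve one well-posed scalar equation

$$w=c_0+c_1w+\dots+c_ew^e,\qquad \sum_j (j+1)|c_j|<\tfrac12. \tag{2.1}$$

Its right-hand side is a contraction of $[-1,1]$, so it has exactly one solution there.

2.1. **Definition.** *A vector function of θ is piecewise rational if its domain splits into finitely many semialgebraic pieces, on each of which it is rational with nonvanishing denominators. It is unramified if, on each piece, it is instead such a rational function of $(\theta,w)$. Here $w\in[-1,1]$ solves an equation (2.1) whose coefficients are rational in θ.*

A *path* is a function $\theta(t)$, analytic near $t=0$, with $\theta(t)\in S$ for small $t>0$. A function is *analytic along the path* if, for small $t>0$, it agrees with a convergent power series in $t$. We note that

(2.2)  *an unramified function that is bounded along a path is analytic along it.*

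Indeed, the path stays in one piece for small $t>0$. The $c_j(\theta(t))$ are bounded and meromorphic, hence analytic. So is $w$, by the implicit function theorem. The function itself is therefore meromorphic and bounded.

We write $a_+=\max\{a,0\}$.

2.2. **Theorem.** *Consider the convex polynomial model* (P, θ) *on S, and let ε > 0.*

(i) *There are a piecewise rational function $r(x,\theta)$ and an unramified function $y(x,\theta)\in F(\theta)$ such that, on all of $R^n\times S$,*

$$\operatorname{dist}(x,F(\theta))\le\|y(x,\theta)-x\|\le r(x,\theta)\le(1+\varepsilon)\operatorname{dist}(x,F(\theta)).$$

(ii) *There are a piecewise rational function $r(\theta)$ and an unramified function $x(\theta)\in F(\theta)$ such that, on all of S,*

$$\tilde f(\theta)_+\le f^0(x(\theta),\theta)_+\le r(\theta)\le(1+\varepsilon)\tilde f(\theta)_+ .$$

(iii) *Where $\tilde f$ is finite, a saddle point of $L^<$ can be chosen as an unramified function of $(\theta,\tilde f(\theta))$.* (*We put $u_k=0$ for $k\in P^=(\theta)$.*)

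The proof uses inputs with infinitesimal or infinite components. A *generalized input* is a point $\theta\in K^p$ that satisfies the description of $S$, where $K\supset R$ is a real closed field algebraic over $R(\theta)$. Semialgebraic sets and functions, and first-order statements about them such as convexity, carry over to $K$ by the Tarski–Seidenberg principle [8].

For $a,b\in K$ we write $a\lesssim b$ if $|a|\le N|b|$ for some integer $N$. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $N|a|\le|b|$ for every $N$. Each $a\lesssim1$ is infinitely close to a unique real number $\operatorname{st}a$. The elements $a\lesssim1$ form a henselian valuation ring with residue field $R$. Its value group consists of the nonzero ≍-classes, which we call *magnitudes*.

Let $H$ be the henselization of $R(\theta)$, i.e. the smallest henselian subfield of $K$ that contains $R(\theta)$. We need three standard facts (see [11], and [17] for the last one).

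(H1) The fields $H$ and $R(\theta)$ have the same magnitudes.

(H2) If $E\subset K$ is a finite extension of $H$, then $[E:H]$ is the index of the value group of $H$ in that of $E$. (Both residue fields are $R$, and there is no defect in residue characteristic zero.)

(H3) Any finitely many elements of $H$ lie in a field $R(\theta,w)$, where $w\ll1$ is a root of a polynomial $\sum a_jw^j$ over $R(\theta)$ with all $a_j\lesssim1$, $a_0\ll1$ and $a_1\asymp1$.

2.3. **Lemma.** *Let $G_1\subset G_2\subset\cdots$ be semialgebraic subsets of $S\times R^q$. Suppose that for every generalized input θ there are $y\in H^q$ and N with $(\theta,y)\in G_N$. Then some $G_N$ contains the graph of an unramified function on S. If y can always be taken in $R(\theta)^q$, then this function can be taken piecewise rational.*

Proof. Express $y$ rationally in $(\theta,w)$, as in (H3). Substitute $w=\delta w'$, with a small real $\delta>0$, and divide the equation by $a_1\delta$. This gives an equation (2.1) for $w'$. Thus $y$ is given by a formula of the kind allowed in Definition 2.1.

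For each such formula and each $N$, consider the semialgebraic set of inputs at which the formula is defined and gives a point of $G_N$. Every generalized input lies in one of these sets. By compactness of the real spectrum in its constructible topology [8, §7.1], finitely many of them cover $S$. Make them disjoint and take the largest $N$. The rational case is proved in the same way. ∎

Conversely, if the coefficients of (2.1) lie in $H$, then so does $w$, by Hensel's lemma. Hence

(2.3)  *a semialgebraic function is unramified if, and only if, its value at every generalized input has coordinates in H.*

In particular, unramified functions are closed under arithmetic operations, composition and definition by semialgebraic cases.

The next lemma is the main step. It says that convex polynomial inequalities never force a solution out of $H$.

2.4. **Lemma.** *Let $g^1,\dots,g^l$ be polynomials over H that are convex on $K^n$, and let $x\in K^n$ satisfy $g^k(x)\le0$ for all k. Then there is $y\in H^n$ such that*

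(a) *$g^k(y)\le0$ for all k, and $g^k(y)<0$ whenever $g^k(x)<0$;*

(b) *$\ell(y)\lesssim\ell(x)$ for every affine function ℓ over H.*

Proof. We may assume that $E=H(x)$ is larger than $H$. Choose positive elements $\tau_0=1,\tau_1,\dots,\tau_s$ of $E$ that represent the different classes of magnitudes modulo those of $H$. Write $[z]$ for the class of $z$.

In a sum $\sum c_j\tau_j$ with $c_j\in H$, the nonzero terms have different magnitudes. So the largest term determines the magnitude and the sign of the sum. The $\tau_j$ are therefore linearly independent over $H$, and by (H2) they form a basis of $E$. Write

$$x=\xi_0+\tau_1\xi_1+\dots+\tau_s\xi_s,\qquad \xi_j\in H^n .$$

We will replace $\tau=(\tau_1,\dots,\tau_s)$ by a vector in $H^s$. This is done in three parts.

*First, we show that nonlinear terms cannot cancel at τ.* Let $g$ be one of the $g^k$. Put $\lambda_0=1$ and expand, for $\lambda=(\lambda_1,\dots,\lambda_s)$,

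$$g\Big(\sum_{j=0}^s\lambda_j\xi_j\Big)=\sum_{j=0}^sc_j\lambda_j+D(\lambda),\qquad D(\lambda)=\sum_{|\alpha|\ge2}d_\alpha\lambda^\alpha . \tag{2.4}$$

All coefficients lie in $H$. The polynomial $D$ is convex, and it is nonnegative by the gradient inequality. We claim that

$$d_\alpha\tau^\alpha\lesssim D(\tau)\quad\text{for every }\alpha. \tag{2.5}$$

Let $D\ne0$, put $\nu=\max|d_\alpha\tau^\alpha|$, and define

$$Q(z)=\sum_\alpha\operatorname{st}(d_\alpha\tau^\alpha/\nu)\,z^\alpha,\qquad z\in R^s .$$

This real polynomial is nonzero, convex and nonnegative, and $Q(0)=0$. (Leading parts of convex functions are used in a related way in [18].)

If (2.5) fails, then $Q(1,\dots,1)=0$. So $Q$ vanishes on a segment, and hence on the line through it. A finite convex function that is constant on a line is constant on every parallel line. Therefore

$$\partial_1Q+\dots+\partial_sQ=0 .$$

Every monomial $z^\alpha$ of $Q$ has $[\tau^\alpha]=[\nu]$. Hence every monomial $z^\beta$ of $\partial_jQ$ has $[\tau^\beta]=[\nu/\tau_j]$. These classes are different for different $j$, so no two of the $\partial_jQ$ share a monomial. They must all vanish, which gives $Q=0$. This contradiction proves (2.5).

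*Next, we pass to monomial inequalities.* If all $c_j$ are zero, then $D(\tau)=0$. By (2.5), the polynomial (2.4) then vanishes identically. In this case $g(x)=0$, and $g$ imposes no condition on λ.

Otherwise let $c_i\tau_i$ be the term of largest magnitude among the $c_j\tau_j$. Since

$$\sum_j c_j\tau_j\le-D(\tau)\le0,$$

we have $c_i<0$ and $D(\tau)\lesssim c_i\tau_i$. Let $M$ be the number of monomials in (2.4). For each monomial $a\lambda^\alpha$ of (2.4) other than $c_i\lambda_i$, impose the condition

$$M|a|\lambda^\alpha\le|c_i|\lambda_i . \tag{2.6}$$

For positive λ these conditions make (2.4) strictly negative.

They hold at $\bar\lambda=\eta\tau$ for every sufficiently small real $\eta>0$. For monomials of degree at most one, this is because $a\tau^\alpha\ll c_i\tau_i$. For the others, (2.5) gives $a\tau^\alpha\lesssim c_i\tau_i$. Passing from τ to $\bar\lambda$ multiplies the left side of (2.6) by at most $\eta^2$ and the right side by at least η.

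Collecting the conditions for all the $g^k$, we obtain finitely many inequalities of the form

$$\lambda_i\ge b\lambda^\alpha,\qquad 0\le i\le s,\quad 0<b\in H, \tag{2.7}$$

with a common positive solution $\bar\lambda\le\tau$.

*Finally, we solve (2.7) in H.* We use a pruning argument familiar from fixed point equations over semirings (see e.g. [12]). Since the index in (H2) is finite, there is $\delta\in H$ with $0<\delta\le\min_j\bar\lambda_j$.

For $1\le i\le s$, define an *i-tree* and its weight recursively. A single leaf is an $i$-tree of weight δ. An inequality (2.7) with left side $\lambda_i$, together with $\alpha_j$ $j$-trees for each $j$, is also an $i$-tree. Its weight is $b$ times the product of their weights. By induction, the weight of an $i$-tree belongs to $H$ and is at most $\bar\lambda_i$.

Suppose that a $j$-tree properly contains another $j$-tree, and let κ be the ratio of the outer weight to the inner one. Give the inner tree the weight $\bar\lambda_j$ instead. The same induction yields $\kappa\bar\lambda_j\le\bar\lambda_j$, so $\kappa\le1$. Hence replacing the outer tree by the inner one does not decrease the weight.

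Only finitely many trees have no repeated index along a branch. So there is a largest weight $\lambda_i^*\in H$ of an $i$-tree, and $0<\lambda^*\le\bar\lambda$. By maximality, $\lambda^*$ satisfies (2.7) for $i\ge1$. It satisfies (2.7) for $i=0$ because $\lambda^*\le\bar\lambda$.

The point $y=\xi_0+\sum_{j\ge1}\lambda_j^*\xi_j$ now has property (a). If ℓ is affine over $H$, then $\ell(x)=e_0+\sum e_j\tau_j$ and $\ell(y)=e_0+\sum e_j\lambda_j^*$, with the same $e_j\in H$. The first sum has the magnitude of its largest term, and $0<\lambda^*\le\tau$. This proves (b). ∎

2.5. **Lemma.** *The set $F^=(\theta)$ is the affine hull of $F(\theta)$. The coefficients of the orthogonal projection $\Pi_\theta$ onto it are unramified functions of θ.*

Proof. A polynomial that vanishes on a convex set vanishes on its affine hull. Conversely, a segment from a point of $F^\circ(\theta)$ to a point of $F^=(\theta)$ has an initial part in $F(\theta)$. This proves the first statement.

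Let θ be a generalized input. By Lemma 2.4, the set $F(\theta)\cap H^n$ is nonempty. If it did not span $F^=(\theta)$, then some affine function ℓ over $H$ would vanish on it and be negative at a point of $F(\theta)$. Lemma 2.4, with ℓ added to the constraints, excludes this. So $\Pi_\theta$ has coefficients in $H$, and (2.3) applies. ∎

Proof of Theorem 2.2. We work at a generalized input. First note that

(2.8)  *if $\delta\ge0$ and $\delta\asymp h$ for some $h\in H$, then there is $r\in R(\theta)$ with $\delta\le r\le(1+\varepsilon)\delta$.*

For $\delta=0$ take $r=0$. Otherwise (H1) gives a positive $b\in R(\theta)$ with $b\asymp\delta$, and we take $r=(1+\varepsilon/2)\operatorname{st}(\delta/b)\,b$.

(i) Regard $x$ as part of the input, and let $\delta=\operatorname{dist}(x,F(\theta))$. Apply Lemma 2.4 to the nearest feasible point. By (b), we obtain $y\in F(\theta)\cap H^n$ with $\|y-x\|\lesssim\delta$. Thus $\delta\asymp\max_i|y_i-x_i|\in H$. Now (2.8) and Lemma 2.3 give the piecewise rational function $r$. Apply Lemma 2.4 again, with the extra constraint $\|y-x\|^2\le r^2$. Then Lemma 2.3 gives $y(x,\theta)$.

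(ii) A feasible convex polynomial program with finite infimum attains it [6]. Hence the system

$$x\in F(\theta),\qquad f^0(x,\theta)\le z,\qquad 0\le z$$

has a solution over $K$ with $z=\tilde f(\theta)_+$. By Lemma 2.4 it has a solution over $H$ whose last coordinate $z'$ satisfies $z'\lesssim z$. Also $z'\ge z$, by the definition of the optimal value. So $z\asymp z'$. As before, (2.8) and Lemma 2.3 give $r(\theta)$. Lemmas 2.4 and 2.3, with the extra constraint $f^0\le r$, then give $x(\theta)$.

(iii) Take as the set of inputs the graph $\{(\theta,\gamma):\gamma=\tilde f(\theta)\}$. Lemma 2.4, with the extra constraint $f^0\le\gamma$, gives an optimal solution $\tilde x\in H^n$. Its multipliers are the solutions of

$$u\ge0,\qquad u_kf^k(\tilde x,\theta)=0,\qquad \nabla_xL^<(\tilde x,u;\theta)\perp F^=(\theta)-\tilde x .$$

By Lemma 2.5 this is a linear system over $H$. It is solvable over $K$, hence over $H$. Lemma 2.3 completes the proof. ∎

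Part (i) is a global two-sided error bound without fractional exponents. It is evaluated by a number of arithmetic operations and comparisons that depends only on the size and degree of the system and on ε. Part (ii) can be stated in terms of models.

2.6. **Corollary.** *For every real γ and ε > 0 there is a bi-linear model, with the same input θ, whose optimal value lies between $(\tilde f(\theta)-\gamma)_+$ and $(1+\varepsilon)(\tilde f(\theta)-\gamma)_+$ for every $\theta\in S$.*

Proof. Apply Theorem 2.2 (ii) to $f^0-\gamma$. We may assume that the pieces are disjoint sets $\{g_j=0,\ g_{ji}>0\text{ for all }i\}$ defined by polynomials, and that $r=p_j/q_j$ on the $j$-th piece. Minimize $\sum z_j$ over nonnegative variables $s_j,y_{ji},z_j$ subject to

$$\sum s_j=1,\qquad g_js_j=0,\qquad s_j\le g_{ji}y_{ji},\qquad p_jq_js_j\le q_j^2z_j .$$

The variable $s_j$ can be positive only on the $j$-th piece, so the optimal value is $r(\theta)$. Introducing successive new variables for the products of an input component and a variable makes the constraints bi-linear. ∎

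The choice $\gamma=\tilde f(\theta^*)$ shows that the loss caused by any perturbation of θ\*, stable or not, is reproduced within a factor 1 + ε by one bi-linear model.

## 3. CONTINUOUS DECISION RULES

The rules of Section 2 may jump between pieces. We now remove the jumps when $F$ is *lower semicontinuous* on $S$. This means that $\operatorname{dist}(x,F(\theta))\to0$ whenever $\theta\to\theta^0$ in $S$ and $x\in F(\theta^0)$.

3.1. **Theorem.** *Consider the convex polynomial model* (P, θ) *on a compact semialgebraic set S. The following are equivalent.*

(i) *F is lower semicontinuous on S.*

(ii) *For every $\theta^*\in S$ and $x^*\in F(\theta^*)$ there is a continuous unramified function $x(\theta)$ on S with $x(\theta^*)=x^*$ and $x(\theta)\in F^\circ(\theta)$ for $\theta\ne\theta^*$.*

*The function in* (ii) *is analytic along every path in S.*

Proof. Clearly (ii) implies (i), and the last statement follows from (2.2). Assuming (i), we prove (ii) by induction on $\dim S$. The case of a finite set is trivial.

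Choose a closed semialgebraic set $Z\subset S$ of smaller dimension, containing θ\*, such that on $X=S\setminus Z$ the projection $\Pi_\theta$ is continuous and $P^=(\theta)$ is locally constant. By induction, a function $s$ with the required properties exists on $Z$. Put $d(\theta)=\min\{1,\operatorname{dist}(\theta,Z)\}$. We extend $s$ in three parts.

*First, we find an unramified map $\pi:X\to Z$ such that, for some N,*

$$\|\pi(\theta)-\theta\|\le N\,d(\theta)^{1/N}. \tag{3.1}$$

The argument follows the proof of Greenberg's approximation theorem in [5]. Let θ be a generalized input in $X$. If $d=d(\theta)$ is not infinitesimal, then any real point of $Z$ satisfies (3.1) for some $N$. Otherwise consider the convex valuation ring

$$O=\{a\in K:|a|^Nd\le1\text{ for all }N\}.$$

It contains all $a\lesssim1$, and in particular the coordinates of θ. Its maximal ideal consists of the elements with $|a|^N<d$ for some $N$. Its residue map, res, preserves weak inequalities.

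A nearest point $z\in Z$ to θ has $\operatorname{res}z=\operatorname{res}\theta$. The closed set $Z$ is a finite union of sets given by weak polynomial inequalities [8, Theorem 2.7.2]. Hence $\operatorname{res}\theta$ satisfies the description of $Z$.

The ring $O\cap H$ is henselian, being a coarsening of a henselian valuation ring. By Hensel's lemma in residue characteristic zero, a maximal subfield $H_0\supset R$ of this ring is mapped by res onto its residue field. Choose $\pi\in H_0^p$ with $\operatorname{res}\pi=\operatorname{res}\theta$. Since res is an order embedding on $H_0$, we have $\pi\in Z$. Since $\pi-\theta$ has coordinates in the maximal ideal, (3.1) holds for some $N$. Lemma 2.3 now gives the map π.

*Next, we find a rule on X with the right limits on Z.* The function $\sigma=s\circ\pi$ is unramified. At a generalized input, $F^\circ(\theta)$ has a point within $\operatorname{dist}(\sigma,F(\theta))+d$ of $\sigma\in H^n$. Apply Lemma 2.4 to this point, and then Lemma 2.3. We obtain an unramified function $y(\theta)\in F^\circ(\theta)$ on $X$ and an integer $N$ with

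$$\|y(\theta)-\sigma(\theta)\|\le N\big(\operatorname{dist}(\sigma(\theta),F(\theta))+d(\theta)\big).$$

If $\theta\to\theta^0\in Z$, then $\sigma(\theta)\to s(\theta^0)\in F(\theta^0)$ by (3.1). Lower semicontinuity therefore gives

$$y(\theta)\to s(\theta^0)\quad\text{as }\theta\in X,\ \theta\to\theta^0\in Z. \tag{3.2}$$

*Finally, we remove the jumps of y.* Let $X_i$ be its pieces. The formula used on $X_i$ defines a continuous unramified function $y_i$ on an open semialgebraic neighbourhood of $X_i$. This is because the inequality in (2.1) and the nonvanishing of denominators are open conditions.

Put $\hat y_i(\theta)=\Pi_\theta y_i(\theta)$. Let $U_i$ be the set of $\theta\in X$ at which $\hat y_i$ is defined and

$$\hat y_i(\theta)\in F^\circ(\theta),\qquad \operatorname{dist}\big((\theta,\hat y_i(\theta)),\operatorname{graph}y\big)<d(\theta). \tag{3.3}$$

By the choice of $Z$, the set $U_i$ is open in $X$. It contains $X_i$.

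Shrink the cover $\{U_i\}$ to an open semialgebraic cover $\{V_i\}$ of $X$ such that the closure of $V_i$ in $X$ lies in $U_i$. By [8, Theorem 2.7.2] there are polynomials $p_{ijk}$ for which

$$\psi_i=\big(\max_j\min_kp_{ijk}\big)_+$$

is positive, within $X$, exactly on $V_i$. Define

$$x=\frac{\sum\psi_i\hat y_i}{\sum\psi_i}\ \text{ on }X,\qquad x=s\ \text{ on }Z,$$

where the $i$-th term is zero outside $V_i$.

This function is unramified by (2.3) and Lemma 2.5. On $X$ it is continuous and takes values in the convex set $F^\circ(\theta)$. By (3.2) and (3.3), $\hat y_i(\theta)\to s(\theta^0)$ when $\theta\in U_i$ tends to $\theta^0\in Z$. So $x$ is also continuous at the points of $Z$. ∎

Comment. In (i), the mere existence of a continuous selection would not suffice to give an unramified one. The linear equation

$$\theta_1^3\theta_2x_1+(\theta_1^3-\theta_2^3\theta_3)x_2=\theta_1^4$$

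has continuous solutions, but each of them has $x_1(0,0,\theta_3)=\theta_3^{1/3}$. This example is from [1] and is modelled on one in [16].

## 4. THE MARGINAL VALUE FORMULA

Fix $\theta^*\in S$. We call a path *stable* if $\theta(0)=\theta^*$, the vector $l=\theta'(0)$ has length one, and $\theta(t)$ lies in some region of stability at θ\* for small $t>0$. The rules in the next theorem depend neither on the path nor on the region.

4.1. **Theorem.** *Consider the convex polynomial model* (P, θ), *with $\tilde F(\theta^*)$ nonempty and bounded. There are unramified rules $x_\varepsilon(\theta)\in F(\theta)$, ε > 0, on S with the following property. Along every stable path they are analytic,*

$$x_\varepsilon(\theta(t))=x_\varepsilon^0+th_\varepsilon+\cdots,\qquad x_\varepsilon^0\in\tilde F(\theta^*),$$

*and*

$$\lim_{t\downarrow0}\frac{\tilde f(\theta(t))-\tilde f(\theta^*)}{\|\theta(t)-\theta^*\|}=\lim_{\varepsilon\downarrow0}\Big[(\nabla_xf^0(x_\varepsilon^0,\theta^*),h_\varepsilon)+(\nabla_\theta f^0(x_\varepsilon^0,\theta^*),l)\Big]. \tag{4.1}$$

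*Both limits exist in $[-\infty,\infty)$. They are finite if* (P, θ\*) *has ordinary Kuhn–Tucker multipliers.*

Proof. Put $\rho(\theta)=\max_i|\theta_i-\theta_i^*|$ and $\Delta(\theta)=\tilde f(\theta)-\tilde f(\theta^*)$. On each of the finitely many pieces where ρ is affine, apply Theorem 2.2 (ii), with tolerance $\varepsilon^2$, to the objective $f^0-\tilde f(\theta^*)+\rho/\varepsilon$. This gives a rule $x_\varepsilon$ with

$$\Delta\le f^0(x_\varepsilon(\theta),\theta)-\tilde f(\theta^*)\le\max\{-\rho/\varepsilon,\ (1+\varepsilon^2)\Delta+\varepsilon\rho\}. \tag{4.2}$$

Along a stable path $\Delta\to0$, so the middle term also tends to zero.

Let $B$ be an open ball containing $\tilde F(\theta^*)$. For small $t$ it contains $\tilde F(\theta(t))$. Suppose that $x_\varepsilon(\theta(t))\notin B$ for a sequence $t\to0$. The segments joining these points to optimal solutions cross the boundary of $B$ at feasible points whose costs tend to $\tilde f(\theta^*)$. An accumulation point of the crossings is optimal for θ\* and lies outside $B$, which is impossible. So $x_\varepsilon$ is bounded along the path. By (2.2) it is analytic along it, and $x_\varepsilon^0$ is optimal.

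Denote the bracket in (4.1) by $D_\varepsilon$. Let $\underline\mu$ and $\overline\mu$ be the lower and upper limits of $\Delta(\theta(t))/t$. Dividing (4.2) by $t$ gives

$$\overline\mu\le D_\varepsilon\le\max\{-\|l\|_\infty/\varepsilon,\ (1+\varepsilon^2)\underline\mu+\varepsilon\}.$$

Since $D_\varepsilon$ is finite, $\overline\mu<\infty$. Letting $\varepsilon\to0$ yields $\overline\mu=\underline\mu=\lim D_\varepsilon$. This is (4.1), because $\|\theta(t)-\theta^*\|/t\to1$.

Finally, let $u$ be a Kuhn–Tucker vector at θ\* for the full Lagrangian $L$. For $\tilde x\in\tilde F(\theta(t))\subset B$ we have

$$\tilde f(\theta(t))\ge L(\tilde x,u;\theta(t))\ge L(\tilde x,u;\theta^*)-Ct\ge\tilde f(\theta^*)-Ct$$

with a constant $C$. So the limit is finite. ∎

Comment. Formula (4.1) identifies what the formula of [20] omits outside its region. Let $u$ be a multiplier of the reduced Lagrangian at θ\*, and let $L_*^<=f^0+\sum_{k\in P^<(\theta^*)}u_kf^k$. By the chain rule, with gradients taken at $(x_\varepsilon^0,\theta^*)$,

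$$D_\varepsilon=(\nabla_\theta L_*^<,l)+(\nabla_xL_*^<,h_\varepsilon)-\sum_{k\in P^<(\theta^*)}u_k\frac{d}{dt}f^k(x_\varepsilon(\theta(t)),\theta(t))\Big|_{t=0+}.$$

The first term is the classical one. The second vanishes when $F^=(\theta)=F^=(\theta^*)$ along the path. The third, with its sign, is nonnegative: it prices the slack that opens in the constraints with $u_k>0$. In [20, Example 2.3] the three terms tend to −1, 0 and 1.

The following examples show that the restrictions in our theorems are needed.

4.2. Example. Minimize $x$, for $\theta\ge0$, subject to the bi-convex second-order cone constraint

$$\sqrt{4\theta^2+(1-\theta)^2x^2}-(1+\theta)x\le0 .$$

Here $F(\theta)=[\sqrt\theta,\infty)$, so $F$ is lower semicontinuous and the model is stable at $\theta^*=0$. But $\tilde f(\theta)=\operatorname{dist}(0,F(\theta))=\sqrt\theta$ is not within a constant factor of any piecewise rational function near zero. No feasible rule starting from $x^*=0$ has a finite slope, and the marginal value is $+\infty$.

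Conclusion. Convexity and semialgebraicity of the data are not enough for Theorems 2.2 (i), (ii), 3.1 and 4.1. ∎

4.3. Example. For the model $\min x$ s.t. $x^2\le\theta$ we have $\tilde f(\theta)=-\sqrt\theta$. So Theorem 2.2 (ii) has no counterpart for the negative part, and the limit (4.1) may be $-\infty$.

Next, the constraint $(x^3+x-\theta)^2\le0$ is convex for $|\theta|\le1$, since its second derivative $30x^4+24x^2-12\theta x+2$ is positive. Its only solution is not piecewise rational in θ. So equation (2.1) cannot be dropped from the rules. ∎

4.4. Example. For $\theta_1\ge0$ consider the linear model

$$\min x\quad\text{s.t.}\quad(\theta_1^4+\theta_2^2)x=\theta_1^3\theta_2,\qquad-\theta_1\le x\le\theta_1 .$$

The feasible set is a single point that depends continuously on θ. All the paths $\theta(t)=(t,ct^2)$ are stable and have the direction $l=(1,0)$. Their marginal values are $c/(1+c^2)$.

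Conclusion. No formula that involves the path only through $l$ can hold on every region of stability. Also, the rule in Theorem 3.1 cannot in general be Lipschitz continuous. ∎

In input optimization one improves a model by moving θ along stable paths, and the decision has to follow the input. For convex polynomial models, Theorem 3.1 shows that lower semicontinuity on a compact semialgebraic set of inputs suffices for this. One continuous rule keeps the decision feasible and has finite one-sided derivatives of all orders along every analytic path, whether or not Slater's condition holds anywhere.
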